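# The Maximum of Information-Theoretic Distance Measures for Clustering Validation: Sharp Bounds and Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract**—Normalizing a clustering distance requires its largest value $d_\sigma^{max}$ from the "true" partition $\sigma$ of $N$ objects. Luo, Xiong, Zhan, Wu, and Shi enclosed this value in an interval and left its exact computation open. For the Shannon distance, that interval can be arbitrarily wide. We prove that $d_\sigma^{max}$ exceeds its lower end by at most an absolute constant, and we find the best constant, about 0.1754 bits. We also characterize the data sets on which the lower end is exact. For the Gini and Pal distances, the upper end is instead accurate to $O(N^{-1/2})$, and we find the best leading constants. Finally, we give an efficient approximation scheme for the Shannon distance, and we show that additive error $N^{-\alpha}$ is NP-hard to achieve for every fixed $\alpha>0$.

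**Index Terms**—Clustering validation, variation of information, normalization, approximation scheme, NP-hardness.

## 1 Introduction

An external validation measure scores a clustering by its distance from a "true" partition $\sigma$. The range of this distance changes with $\sigma$, so Luo et al. [7] proposed rescaling it by means of its maximum $d_\sigma^{max}$. Their main result on normalization [7, (22)] is a pair of explicit bounds
$$\underline d_\sigma\le d_\sigma^{max}\le \overline d_\sigma. \tag{1}$$
They showed that the bounds coincide for classes of equal size and for the Goodman-Kruskal distance. For their other three distances (Shannon, Gini, and Pal), they used the midpoint of (1) as an estimate.

The Shannon distance is also known as the variation of information. It is commonly normalized by $\ln N$ [8], which equals $\overline d_\sigma$, or by quantities that depend on both partitions [12]. Tiffeau-Mayer [11] maximizes its two terms separately, and the two maxima again add up to $\ln N$. The closest quantitative result is due to Li [5], who studies a "discrete layered entropy" going back to Shannon [10]. The width of (1) is the difference between the Shannon and layered entropies of the class distribution, so [5, Proposition 5] bounds it by $O(\log\log n)$ for $n$ classes. On the computational side, minimizing the variation of information with both marginals prescribed is NP-hard [4], and its Tsallis analogues have approximation schemes [6]. We know of no earlier approximation scheme or hardness result for the maximum distance from a fixed partition.

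We obtain four results.

1. For the Shannon distance, $d_\sigma^{max}-\underline d_\sigma$ is at most
$$\ln\sum_{k\ge1}\Big(\frac{(k-1)^{k-1}}{k^k}\Big)^2\approx0.1216\text{ nats}\approx0.1754\text{ bits},$$
where $0^0=1$, and this constant is optimal. A more general form of the bound strictly improves (1) whenever its two ends differ (Theorem 2).
2. The Shannon lower bound is exact if and only if $n/\nu\le5.393\ldots$, where $\nu$ is the number of classes of largest size (Theorem 3).
3. For the Gini and Pal distances, $\overline d_\sigma-d_\sigma^{max}\le\kappa(N^{-1/2}+3/N)$, with the optimal constants $\kappa=1$ and $\kappa=e$, respectively (Theorem 4).
4. The Shannon maximum can be computed within $\varepsilon$ in time $2^{O(\varepsilon^{-1/2}\log^2(1/\varepsilon))}N^{O(1)}$. Error $N^{-\alpha}$ is NP-hard for every fixed $\alpha>0$ (Theorems 5 and 6).

**Overview.** Section 2 fixes the notation. Section 3 proves the structure theorem behind all our results on the Shannon distance. Section 4 gives the sharp bounds, Section 5 treats computation, and Section 6 concludes.

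## 2 Basic Concepts

Let $A$ have $N$ objects, and let $\sigma=\{B_1,\dots,B_n\}$ be its partition into *classes*. Put $b_j=|B_j|$ and $p_j=b_j/N$. A partition $\pi=\{A_1,\dots,A_m\}$ has *intersection matrix* $x_{ij}=|A_i\cap B_j|$ and block sizes $r_i=\sum_jx_{ij}$. Every nonnegative integer matrix with column sums $b_j$ describes a partition once its zero rows are discarded.

**Distances.** For a concave function $f$ on $[0,1]$ with $f(0)=0$, set
$$\mathcal H(\sigma)=\sum_jf(p_j),\qquad \mathcal C(\pi,\sigma)=\sum_{i,j}\frac{r_i}{N}f\Big(\frac{x_{ij}}{r_i}\Big),\qquad d(\pi,\sigma)=\mathcal C(\pi,\sigma)+\mathcal C(\sigma,\pi).$$
The last two are $\mathcal C^1$ and $d^1$ in [7]. The Shannon, Gini, and Pal distances correspond to $f(t)=-t\ln t$, $t(1-t)$, and $te^{1-t}$. We call $\pi$ *farthest* if it attains $d_\sigma^{max}=\max_\pi d(\pi,\sigma)$.

**Layers.** Number the objects within each class. The $l$th *layer* consists of all objects numbered $l$, and has size $c_l=|\{j:b_j\ge l\}|$. Every finite nonincreasing sequence of positive integers occurs as $(c_l)$ for some $\sigma$. The partition into layers is the partition $\pi_0$ of [7]. A partition is *layered* if each of its blocks is a union of layers.

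Jensen's inequality gives $\mathcal C(\pi,\sigma)\le\mathcal H(\sigma)$. The inequality $f(x/b)\le xf(1/b)$, for integers $0\le x\le b$, gives $\mathcal C(\sigma,\pi)\le\mathcal C(\sigma,\pi_0)$. This proves (1), with
$$\underline d_\sigma=d(\pi_0,\sigma),\qquad \overline d_\sigma=\mathcal H(\sigma)+\mathcal C(\sigma,\pi_0).$$
We write $I_\sigma=\overline d_\sigma-\underline d_\sigma=\mathcal H(\sigma)-\mathcal C(\pi_0,\sigma)$ for the width of (1).

**The Shannon distance.** From now on, except in Section 4.3, $d$ is the Shannon distance in nats. Let $\phi(x)=x\ln x$, with $\phi(0)=0$. Then
$$Nd(\pi,\sigma)=\sum_j\phi(b_j)+\Phi(\pi),\qquad \Phi(\pi)=\sum_i\phi(r_i)-2\sum_{i,j}\phi(x_{ij}).$$
Define
$$w_k=\phi(k)-\phi(k-1)=1+\int_{k-1}^k\ln t\,dt,\qquad Z_\beta=\sum_{k\ge1}e^{-\beta w_k}.$$
Thus $w_1=0$, $w_2=\ln4$, and $w_3=\ln(27/4)$. The integral gives
$$1+\tfrac12\ln(k(k-1))\le w_k\le1+\ln k,\qquad w_{k+1}-w_k\ge\frac1{k+1}. \tag{2}$$
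The first four terms of $Z_2$ add up to less than $1.0956$. By (2), the others add up to at most $e^{-2}/4$. Hence $Z_2<1.13$. Numerically, $Z_2\approx1.12929$.

## 3 The Structure of Farthest Partitions

Give row $i$ of an intersection matrix an arbitrary *nominal size* $\rho_i>0$. Put
$$s(\rho,k)=\ln\rho-2w_k,\qquad R(r,\rho)=r\ln(r/\rho)-r+\rho\ge0.$$
Direct substitution gives the identity
$$\Phi(\pi)=N-\sum_i\rho_i+\sum_{i,j}\sum_{k=1}^{x_{ij}}s(\rho_i,k)+\sum_iR(r_i,\rho_i). \tag{3}$$
We call $(i,k)$ a *slot* with *score* $s(\rho_i,k)$, and we call the triple sum the *total score*. The next lemma is the classical greedy rule for separable allocation [3]. What matters here is that one ordering serves all classes at once.

**Lemma 1.** *Fix $\rho_1,\dots,\rho_m$. Among intersection matrices with $m$ rows, zero rows allowed, the total score is maximized by a layered partition in which each class $j$ collects the $b_j$ highest scores.*

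**Proof.** List the slots by nonincreasing score. Since $w_k$ is strictly increasing, $(i,k)$ precedes $(i,k+1)$. Put the $l$th layer into the row of the $l$th slot. Class $j$ has one object in each of the first $b_j$ layers, so it collects the first $b_j$ scores. In any other matrix, it collects the scores of some $b_j$ distinct slots, whose sum is no larger. □

Consider a block of size $r$ that is a union of layers of sizes $a_1\ge a_2\ge\cdots$. The sets of classes met by these layers are nested, so exactly $a_k$ entries of its row are at least $k$. Hence
$$\sum_j\phi(x_{ij})=\sum_kw_ka_k. \tag{4}$$
As $\Phi(\pi_0)=\sum_l\phi(c_l)$, every layered partition satisfies
$$d(\pi,\sigma)-\underline d_\sigma=\frac1N\sum_{\text{blocks}}g(a),\qquad g(a)=\sum_ka_k\Big(\ln\frac r{a_k}-2w_k\Big). \tag{5}$$

**Theorem 1.** *Some farthest partition is layered. Every block of a layered farthest partition satisfies $r<1.6\,a_1$, and also $a_2<a_1/3$ if it contains a second layer.*

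**Proof.** Take any farthest partition and set $\rho_i=r_i$, so that the last sum in (3) vanishes. Passing to the partition of Lemma 1 does not lower the total score, and the last sum stays nonnegative. The new partition is therefore farthest too.

Now take a block of a layered farthest partition and split off its $k$th layer, where $k\ge2$. The later layers receive smaller weights in (4), so $\Phi$ changes by at least
$$\phi(r-a_k)+\phi(a_k)-\phi(r)+2w_ka_k\ge a_k\Big(\ln\frac{a_k}r-1+2w_k\Big).$$
The change cannot be positive, so $a_k\le e^{1-2w_k}r$. Summing over $k\ge2$ gives $r-a_1\le e(Z_2-1)r<0.36\,r$. Hence $r<1.6\,a_1$ and $a_2\le er/16<a_1/3$. □

## 4 Sharp Bounds on $d_\sigma^{max}$

### 4.1 The Shannon Distance in the General Case

**Theorem 2.** *For every $\sigma$ and every $\beta\ge2$,*
$$0\le d_\sigma^{max}-\underline d_\sigma\le\frac{(\beta-2)I_\sigma+\ln Z_\beta}{\beta-1}. \tag{6}$$
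*For no $\beta$ can $\ln Z_\beta$ be replaced by a smaller constant. In particular,*
$$\sup_\sigma\,(d_\sigma^{max}-\underline d_\sigma)=\ln Z_2.$$

**Proof.** For a layered partition $\pi$, let
$$U=\frac1N\sum_{\text{blocks}}\sum_ka_k\ln\frac r{a_k},\qquad W=\frac1N\sum_{\text{blocks}}\sum_kw_ka_k.$$
By (5),
$$(\beta-1)\big(d(\pi,\sigma)-\underline d_\sigma\big)=(\beta-1)(U-2W)=(\beta-2)(U-W)+(U-\beta W). \tag{7}$$
By (4), $U-W=\mathcal C(\pi,\sigma)-\mathcal C(\pi_0,\sigma)\le I_\sigma$. In each block, Jensen's inequality gives
$$\sum_k\frac{a_k}r\ln\frac{re^{-\beta w_k}}{a_k}\le\ln Z_\beta, \tag{8}$$
so $U-\beta W\le\ln Z_\beta$. Theorem 1 now yields (6).

For sharpness, take layer sizes $c_k=\lceil Me^{-\beta w_k}\rceil$ for $k\le K$, and let $\pi=\{A\}$. Then $U-W=I_\sigma$. As $M\to\infty$, we have $U-\beta W\to\ln\sum_{k\le K}e^{-\beta w_k}$. Let $K\to\infty$ and apply (7). □

Inequality (8) compares Shannon and layered entropy in the manner of [5]. Theorem 1 is what allows us to apply it to the layer sizes within a block.

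Since $Z_\beta\to1$ as $\beta\to\infty$, the right side of (6) is smaller than $I_\sigma$ for large $\beta$ whenever $I_\sigma>0$. The following example shows that the improvement is unbounded.

**Example.** Take $M^{t-u}$ classes of size $M^u$ for each $u=1,\dots,t$, and let $M\to\infty$. Then $\mathcal H(\sigma)=\ln t+\frac{t-1}2\ln M$. For each $u$ there are $M^u(1+O(1/M))$ layers of size $M^{t-u}(1+O(1/M))$. Therefore
$$\mathcal C(\pi_0,\sigma)=\frac1N\sum_l\phi(c_l)=\frac{t-1}2\ln M+o(1),$$
and $I_\sigma\to\ln t$. By Theorem 2, the midpoint of (1) overestimates $d_\sigma^{max}$ by at least $\frac12\ln t-\ln Z_2-o(1)$.

### 4.2 The Cases Where the Lower Bound Is Exact

The function $\psi(y)=\phi(y+1)-\phi(y)=1+\int_0^1\ln(y+t)\,dt$ is increasing. Let $y^*=5.393\ldots$ be the solution of $\psi(y^*)=\ln16$.

**Theorem 3.** *Suppose that $\nu$ of the $n$ classes have the largest size. Then $d_\sigma^{max}=\underline d_\sigma$ if and only if $n/\nu\le y^*$.*

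**Proof.** A single layer has $g=0$. Build a block by adding its layers in nonincreasing order of size. Adding the $k$th layer changes $g$ by
$$a_k\Big[\psi\Big(\frac{a_1+\dots+a_{k-1}}{a_k}\Big)-2w_k\Big]. \tag{9}$$
The first layer of $\sigma$ has size $n$ and the last has size $\nu$. If $n/\nu>y^*$, merging these two increases the distance, because $2w_2=\ln16$.

If $n/\nu\le y^*$, the argument of $\psi$ in (9) is at most $(k-1)y^*$. Thus (9) is nonpositive for $k=2$. For $k\ge3$, the integral formula and $y^*<27/4$ give
$$\psi((k-1)y^*)\le\ln y^*+\psi(k-1)=\ln y^*+w_k<2w_k.$$
Hence $g\le0$ for every union of layers. Equation (5) and Theorem 1 complete the proof. □

The Shannon case of [7, Theorem 7] corresponds to $\nu=n$. Theorem 3 also covers every data set with at most five classes. When the largest class is unique, $\pi_0$ is farthest precisely for $n\le5$.

### 4.3 The Gini and Pal Distances

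**Theorem 4.** *Let $f\in C^2[0,1]$ satisfy $f(0)=0$ and $-2\kappa=f''(0)\le f''(t)<0$ on $[0,1]$. Then every $\sigma$ satisfies*
$$0\le\overline d_\sigma-d_\sigma^{max}\le\kappa\Big(\frac1{\sqrt N}+\frac3N\Big).$$
*For one class of size $N/2$ together with $N/2$ singleton classes, the difference is $(\kappa+o(1))/\sqrt N$.*

The hypothesis holds for the Gini distance with $\kappa=1$. It holds for the Pal distance with $\kappa=e$, since there $f''(t)=(t-2)e^{1-t}$.

**Proof.** Let $D_f(\pi)=\overline d_\sigma-d(\pi,\sigma)$. This quantity is linear in $f$. By Section 2, it is nonnegative for concave $f$ with $f(0)=0$, and hence zero for linear $f$. As $-\kappa t^2-f(t)$ is concave, $D_f\le\kappa D_{-t^2}$. Moreover,
$$ND_{-t^2}(\pi)=\sum_{i,j}\frac{(x_{ij}-p_jr_i)^2}{r_i}+\sum_j\Big(\sum_i\frac{x_{ij}^2}{b_j}-1\Big). \tag{10}$$

List the objects class by class and deal them cyclically into $m=\lfloor\sqrt N\rfloor$ blocks. For a uniformly random $i$, the entry $x_{ij}$ is the floor or ceiling of its mean $y_j=b_j/m$. Its variance is $V_j=\{y_j\}(1-\{y_j\})\le1/4$, where braces denote the fractional part. Likewise, $r_i\ge m$ has variance at most $1/4$. So $x_{ij}-p_jr_i$ has mean zero and second moment at most
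$$(\sqrt{V_j}+p_j/2)^2\le V_j+\tfrac34p_j.$$
Consequently, (10) is at most
$$\frac34+\sum_j\Big(V_j+y_j+\frac{V_j}{y_j}-1\Big).$$
The quantity $V_j+V_j/y_j$ equals $1-y_j^2$ if $y_j<1$ and is at most $1/2$ otherwise. Thus (10) is at most $3/4+N/m\le\sqrt N+3$, which proves the bound.

For sharpness, let $q(t)=f'(0)t-f(t)$ and $2\gamma=\min q''>0$. Then $D_f=D_{-q}$ and $\gamma t^2\le q(t)\le\kappa t^2$. Also, $q(t)\sim\kappa t^2$ as $t\to0$. Given any $\pi$, let $t_i$ be the fraction of block $i$ that lies in the large class. Expanding the definition gives
$$ND_f=\sum_i\Big[r_i\big(q(t_i)-q(\tfrac12)\big)+r_i^2(1-t_i)\,q\Big(\frac1{r_i}\Big)+\frac N2\,q\Big(\frac{2r_it_i}N\Big)\Big]-O(1).$$
Since $\sum_ir_i(t_i-\frac12)=0$ and $q''\ge2\gamma$, we obtain $ND_f\ge\sum_ir_iG(r_i,t_i)-O(1)$, where
$$G(r,t)=\gamma(t-\tfrac12)^2+r(1-t)\,q\Big(\frac1r\Big)+\frac N{2r}\,q\Big(\frac{2rt}N\Big).$$
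If $G(r,t)\le\kappa/\sqrt N$, its three terms successively force $t=\frac12+o(1)$, $r=\Omega(\sqrt N)$, and $r=O(\sqrt N)$. In that case,
$$G(r,t)\ge(\kappa-o(1))\Big(\frac1{2r}+\frac r{2N}\Big)\ge\frac{\kappa-o(1)}{\sqrt N}.$$
The last bound therefore holds uniformly for all blocks, and $D_f(\pi)\ge(\kappa-o(1))/\sqrt N$ for all $\pi$. □

For the Gini distance in this example, $I_\sigma\to1/4$. So the error of the midpoint of (1) tends to $1/8$, while that of the upper end tends to zero.

## 5 Computation of $d_\sigma^{max}$

We return to the Shannon distance. The input is the list of the $N$ class labels.

### 5.1 An Efficient Approximation Scheme

Fix an integer $T\ge0$ and a finite multiset $S$ of integers larger than $T$. Let $z_1,\dots,z_T\in[0,N]$ be real variables. For $\rho>T$, let $z_\rho$ be the multiplicity of $\rho$ in $S$. Consider the linear program
$$\begin{aligned}\text{maximize}\quad&N-\sum_\rho\rho z_\rho+\sum_{j,\rho}\sum_{k=1}^Ns(\rho,k)\,y_{j\rho k}\\ \text{subject to}\quad&0\le y_{j\rho k}\le z_\rho,\qquad\sum_{\rho,k}y_{j\rho k}=b_j\quad(1\le j\le n).\end{aligned} \tag{11}$$

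Suppose that a partition $\pi$ has integer nominal sizes, and that those exceeding $T$ form $S$. Let $z_\rho$ count its rows of nominal size $\rho$, and let $y_{j\rho k}$ count those among them with $x_{ij}\ge k$. This solution is feasible, and by (3) its value is
$$\Phi(\pi)-\sum_iR(r_i,\rho_i). \tag{12}$$
For the converse we round cumulative counts, in the spirit of linear grouping for bin packing [1].

**Lemma 2.** *A feasible solution of (11) with value $V$ can be converted in polynomial time into a partition with $\Phi\ge V-T$.*

**Proof.** Let $u_t=z_t+\dots+z_T$ and $u_{T+1}=0$. Set $z'_t=\lceil u_t\rceil-\lceil u_{t+1}\rceil$ for $t\le T$. Since $\sum_{\rho\le T}\rho z_\rho=\sum_{t\le T}u_t$, replacing $z$ by $z'$ raises this sum by at most $T$.

For $\rho,\rho'\le T$, let $m_{\rho\rho'}$ be the length of
$$(u_{\rho+1},u_\rho]\cap\big(\lceil u_{\rho'+1}\rceil,\lceil u_{\rho'}\rceil\big].$$
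This length vanishes unless $\rho'\ge\rho$. Also, $\sum_{\rho'}m_{\rho\rho'}=z_\rho$ and $\sum_\rho m_{\rho\rho'}\le z'_{\rho'}$. Put
$$y'_{j\rho'k}=\sum_{\rho\le T:\,z_\rho>0}m_{\rho\rho'}\,\frac{y_{j\rho k}}{z_\rho},$$
and leave everything indexed by $\rho>T$ unchanged. The displayed constraints of (11) hold for $(z',y')$. Since scores increase with $\rho$, the new value is at least $V-T$.

Create $z'_\rho$ rows of nominal size $\rho$ and divide $y'_{j\rho k}$ equally among them. Class $j$ then puts weights in $[0,1]$, of total $b_j$, on the slots. Its weighted score is at most the sum of the $b_j$ highest scores. By (3), the partition of Lemma 1 has $\Phi\ge V-T$. □

**Theorem 5.**

1. *A partition with $d(\pi,\sigma)\ge d_\sigma^{max}-2n/N$ can be found in polynomial time.*
2. *For $0<\varepsilon\le1/2$, a partition with $d(\pi,\sigma)\ge d_\sigma^{max}-\varepsilon$ can be found in time $2^{O(\varepsilon^{-1/2}\log^2(1/\varepsilon))}N^{O(1)}$.*

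**Proof.** For part 1, take $T=\lfloor1.6n\rfloor$ and $S=\emptyset$. By Theorem 1, some farthest partition has all $r_i\le T$. Using $\rho_i=r_i$ in (12) shows that the optimum of (11) is at least $\max\Phi$. Lemma 2 loses at most $1.6n$.

For part 2, let $\eta=1/\lceil\sqrt{2/\varepsilon}\,\rceil$ and $T=\lfloor\eta^2N\rfloor$. In a farthest partition, set $\rho_i=r_i$ if $r_i\le T$. Otherwise set $\rho_i=\lfloor(1+\eta)^u\rfloor$, where $u$ is the least integer with $(1+\eta)^u\ge r_i$. Then $r_i\le\rho_i\le(1+\eta)r_i$, so $R(r_i,\rho_i)\le\eta^2r_i/2$.

Fewer than $\eta^{-2}$ blocks have size above $T$, and their nominal sizes lie in a known set of $O(\eta^{-1}\log(1/\eta))$ values. There are thus $2^{O(\eta^{-1}\log^2(1/\eta))}$ candidates for $S$. For each candidate, solve (11) if it is feasible and apply Lemma 2. Keep the best partition found. By (12), the loss in $\Phi$ is at most $\frac32\eta^2N\le\frac34\varepsilon N$.

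Finally, replacing the scores by rationals within $\delta$ changes every objective value by at most $N\delta$. So $O(\log N)$ bits of precision in part 1, and $O(\log(N/\varepsilon))$ bits in part 2, keep the errors within the stated bounds. □

### 5.2 Hardness

**Theorem 6.** *For every fixed $\alpha>0$, it is NP-hard to approximate $d_\sigma^{max}$ within additive error $N^{-\alpha}$.*

Unless P = NP, there is therefore no exact polynomial-time algorithm, and the running time in Theorem 5 cannot be made polynomial in $N$ and $1/\varepsilon$.

We reduce from *positive one-in-three satisfiability*, which is NP-complete [9], [2, Problem LO4]. An instance consists of three-element clauses $C_1,\dots,C_h\subseteq\{1,\dots,v\}$. The question is whether some set of variables meets each clause exactly once.

In the reduction, each variable becomes a block. Each clause becomes a class with one spare object, which can go to the block of any of its three variables. Convexity of $\phi$ then rewards a block for receiving either all or none of the spare objects available to it.

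**Construction.** By listing each clause twice, we may assume that variable $i$ occurs an even number $2\mu_i\le h$ of times. By adding unused variables, we may assume that $v$ exceeds any fixed constant. Asymptotic notation refers to $v\to\infty$ and is uniform in all other data. Set
$$P=2(vh)^6+1,\qquad P_i=P+2i,\qquad Q_j=\prod_{i\in C_j}P_i.$$
All these numbers are odd. Modulo $P_i$, we have $Q_j\equiv8\prod_{a\in C_j}(a-i)$. Since $P_i$ is odd and exceeds $v^3$,
$$P_i\mid Q_j\iff i\in C_j. \tag{13}$$
Let $\rho_i$ be the integer nearest to $16hP^6/P_i^2$, and put
$$k_{ij}=|\{k\ge1:(2k-1)P_i<Q_j\}|,\qquad\lambda_i=\rho_i-\mu_i-\sum_{j=1}^hk_{ij}.$$
Then $k_{ij}=(\frac12+o(1))P^2$, and both $\rho_i$ and $\lambda_i$ are $(16+o(1))hP^4$. The partition $\sigma$ has two kinds of classes:

- a *clause class* of size $b_j=1+\sum_ik_{ij}$ for each $j\le h$, so that $v<b_j<vP^2$;
- an *anchor class* of size $|\{i:\lambda_i\ge t\}|$ for each $t=1,\dots,\max_i\lambda_i$.

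The number $N$ of objects is polynomial in $v$ and $h$. Below, $j$ ranges over the clause classes only. Call a partition *regular* if it has $v$ blocks and block $i$ contains exactly $\lambda_i$ anchor objects, all from different classes.

**Lemma 3.** *Some farthest partition is regular.*

**Proof.** The first $v$ layers contain all the anchor objects, and their sizes are the numbers $\lambda_i+h$ in some order. All other layers have size at most $h$. Take a layered farthest partition. By Theorem 1, the $v$ large layers lie in distinct blocks, which we index accordingly. Any further block has size $r<2h$.

Suppose that a further block exists, and take an object of some class $j$ from it. As $b_j<vP^2$, some $i\le v$ has $x_{ij}<P^2$. By (2), moving the object to block $i$ raises $\Phi$ by at least
$$w_{r_i+1}-2w_{x_{ij}+1}-w_r\ge\ln\frac{\lambda_i}{2e^2hP^4}>0,$$
because $2e^2<15$. This contradicts maximality. □

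Next we locate the scores relative to a threshold for each clause. Define
$$\theta_j=\ln\frac{64hP^6}{Q_j^2}-2+\frac1{3P^4},\qquad\xi_{ij}(k)=s(\rho_i,k)-\theta_j.$$
Let $k_{ij}^+=k_{ij}+1$ if $i\in C_j$, and $k_{ij}^+=k_{ij}$ otherwise.

**Lemma 4.** *For all $i$ and $j$:*

1. *$\xi_{ij}(k_{ij})\ge P^{-3}$ and $\xi_{ij}(k_{ij}^++1)\le-P^{-3}$;*
2. *$\xi_{ij}(k_{ij}+1)=O(v^5P^{-5})$ if $i\in C_j$;*
3. *$\xi_{ij}(k)-\xi_{ij}(k+1)\ge P^{-3}$ for $1\le k\le b_j$.*

**Proof.** Expanding $P^6=(P_i-2i)^6$ shows that $P^6/P_i^2$ is within $O(v^5/P)$ of an integer. Hence $\rho_i=16hP^6/P_i^2+O(hv^5/P)$, and
$$\ln\rho_i=\ln(16hP^6/P_i^2)+O(v^5P^{-5}).$$
Expanding the integral for $w_k$ about its midpoint gives
$$w_k=1+\ln(k-\tfrac12)-\frac1{24(k-\frac12)^2}+O(k^{-4}).$$
For $|k-k_{ij}|\le2$, we have $k-\frac12=\frac12P^2(1+O(v/P))$. For these $k$,
$$\xi_{ij}(k)=2\ln\frac{Q_j}{(2k-1)P_i}+O(v^5P^{-5}).$$
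By (13), the logarithm vanishes exactly when $i\in C_j$ and $k=k_{ij}+1$. This gives part 2. In all other cases, $Q_j$ and $(2k-1)P_i$ are distinct odd integers of size $(1+o(1))P^3$. The first term then has absolute value at least $(4-o(1))P^{-3}$, and the definition of $k_{ij}$ gives the signs in part 1. Part 3 follows from (2) and $b_j<vP^2$. □

For a regular partition, let $\bar x_{ij}$ be the point of $\{k_{ij},k_{ij}^+\}$ nearest to $x_{ij}$. Put
$$\delta_{ij}=|x_{ij}-\bar x_{ij}|,\qquad\Delta=\sum_{i,j}\delta_{ij}^2,\qquad\chi_i=\sum_j(\bar x_{ij}-k_{ij})\in[0,2\mu_i].$$
Also let $\tau=1/(32hP^4)$ and
$$\Phi_1=N-\sum_i\rho_i+\sum_i\lambda_i\ln\rho_i+\sum_{i,j}\sum_{k=1}^{k_{ij}}s(\rho_i,k)+\sum_j\theta_j+\tau\sum_i\mu_i^2.$$
The number $\Phi_1$ depends only on the instance, and it can be evaluated to any inverse-polynomial accuracy in polynomial time.

**Lemma 5.** *Every regular partition satisfies*
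$$\Phi(\pi)\le\Phi_1-\tau\Big[\Delta+\sum_i\chi_i(2\mu_i-\chi_i)\Big]+o(\tau). \tag{14}$$
*If $\Delta=0$, the two sides agree up to $o(\tau)$.*

**Proof.** Apply (3) with the nominal sizes $\rho_i$ of the construction. The anchor classes contribute $\sum_i\lambda_i\ln\rho_i$ to the total score. Since $\sum_i(x_{ij}-k_{ij})=1$, the clause classes contribute
$$\sum_{i,j}\sum_{k=1}^{k_{ij}}s(\rho_i,k)+\sum_j\theta_j+\sum_{i,j}E_{ij}(x_{ij}),$$
where $E_{ij}(x)=\sum_{k\le x}\xi_{ij}(k)-\sum_{k\le k_{ij}}\xi_{ij}(k)$. Parts 1 and 3 of Lemma 4 give
$$E_{ij}(x_{ij})\le E_{ij}(\bar x_{ij})-P^{-3}(1+\dots+\delta_{ij})\le E_{ij}(\bar x_{ij})-\tfrac12P^{-3}\delta_{ij}^2. \tag{15}$$
Part 2 gives $\sum_{i,j}E_{ij}(\bar x_{ij})=O(hv^5P^{-5})=o(\tau)$.

It remains to estimate the last sum in (3). Let $\bar r_i=\lambda_i+\sum_j\bar x_{ij}=\rho_i+\chi_i-\mu_i$ and $\delta_i=\sum_j\delta_{ij}$. Then $|r_i-\bar r_i|\le\delta_i$, and both $r_i$ and $\bar r_i$ are at least $\lambda_i\ge\rho_i/2$. For $r$ between them,
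$$|\partial_rR(r,\rho_i)|=|\ln(r/\rho_i)|\le\frac{2|r-\rho_i|}{\rho_i}\le\frac{h+2\delta_i}{\rho_i}.$$
Integrality gives $\delta_i\le\sum_j\delta_{ij}^2$, and the Cauchy-Schwarz inequality gives $\delta_i^2\le h\sum_j\delta_{ij}^2$. Hence
$$\sum_i\big(R(r_i,\rho_i)-R(\bar r_i,\rho_i)\big)\le\frac{3h\Delta}{\min_i\rho_i}\le P^{-4}\Delta. \tag{16}$$
By Taylor's formula, $R(\bar r_i,\rho_i)=\tau(\chi_i-\mu_i)^2(1+O(v/P))$. As $\sum_i\mu_i^2\le h^2$, it follows that
$$\sum_iR(\bar r_i,\rho_i)=\tau\sum_i\mu_i^2-\tau\sum_i\chi_i(2\mu_i-\chi_i)+o(\tau).$$
Adding these estimates and using $\frac12P^{-3}-P^{-4}\ge\tau$ proves (14). If $\Delta=0$, then (15) and (16) are equalities. □

**Proof of Theorem 6.** The bracket in (14) is a nonnegative integer. The condition $\Delta=0$ means that each clause class $j$ puts $k_{ij}$ objects into every block $i$, and its one remaining object into a block $i\in C_j$. We then say that clause $j$ *chooses* $i$. Every system of choices is realized by a regular partition, and $\chi_i$ counts the clauses that choose $i$.

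So the bracket vanishes exactly when $\Delta=0$ and each variable is chosen by all or by none of its clauses. Such choices exist if and only if some set of variables meets each clause exactly once. By Lemmas 3 and 5, for large $v$,
$$\max\Phi\ge\Phi_1-\tau/4\ \text{ on yes-instances},\qquad\max\Phi\le\Phi_1-3\tau/4\ \text{ on no-instances}.$$
An estimate of $d_\sigma^{max}-\underline d_\sigma$ within $\tau/(5N)$ therefore decides the instance.

Finally, form $\sigma'$ by taking $M$ copies of every class. This multiplies $N$ and all layer sizes by $M$. The function $g$ in (5) is homogeneous of degree one, so Theorem 1 gives
$$d_{\sigma'}^{max}-\underline d_{\sigma'}=d_\sigma^{max}-\underline d_\sigma.$$
Choose $M=(6N/\tau)^{\lceil1/\alpha\rceil}$. Then $\sigma'$ has polynomial size and $(MN)^{-\alpha}\le\tau/(6N)$. Since $\underline d_{\sigma'}$ is explicit, approximating $d_{\sigma'}^{max}$ within $(MN)^{-\alpha}$ decides the instance. □

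## 6 Conclusions

The distances of [7] call for different normalizations. For the Shannon distance, the lower end of (1) is within the optimal constant $\ln Z_2$ of the maximum, and it is exact precisely when $n/\nu\le5.393\ldots$. Any fixed accuracy can be reached in polynomial time, whereas accuracy $N^{-\alpha}$ is NP-hard. For the Gini and Pal distances, the upper end is accurate to order $N^{-1/2}$ on every data set. We have not determined the complexity of the exact maximum for these two distances.
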